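# Learning Under Moral Hazard with Partial Diversity: Adaptive Instruments and Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who pays for noisy measurements of hidden effort can learn the value of $d$ tasks by varying her contract, which is costly, or by comparing different agents, which is free. Zuo (2024) obtained regret $\tilde O(d/\lambda_0^2)$ when agents have a known level of diversity $\lambda_0$ in every direction and under every contract. We remove this requirement. Our algorithm knows nothing about diversity, and its utility loss is $\tilde O(\sum_i\min\{\sqrt T,L/\lambda_i^2\})$ plus a start-up cost. Here the $\lambda_i\ge0$ are the eigenvalues of the second moment of effort at the optimal contract, and the smoothness $L$ may be infinite. Lower bounds show that the sum, the start-up cost and the use of repeated observations are all necessary.

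## 1 INTRODUCTION

Firms and platforms increasingly tune their incentive schemes from data. A delivery platform, for instance, may reward speed, care and courtesy without knowing what each contributes to revenue. It cannot see a courier's effort, only noisy ratings. Because of this moral hazard, regressing revenue on ratings gives a biased answer.

Differences among workers help. If some couriers are naturally fast and others naturally careful, two independent ratings per job suffice to separate the value of speed from the value of care. Yet a workforce is seldom varied in every respect. If the careful couriers are also the courteous ones, the platform must experiment with its contract to tell those two tasks apart.

Zuo (2024) analyzed the two extremes of this situation in the multitasking model of Holmström and Milgrom (1991). Exploring in all directions gives regret $\tilde O(d\sqrt T)$ under a condition on the agents' responses. The main learning theorem of that paper, its Theorem 2, gives regret $\tilde O(d/\lambda_0^2)$ for a greedy algorithm when two signals are available and agents are uniformly diverse. Both bounds measure squared distance to the optimal contract, which controls utility when utility is smooth. The paper leaves open the design of an algorithm that decides for itself when to explore. We give such an algorithm and determine the optimal regret between the two extremes.

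### 1.1 Contributions

We first prove a *spectral regret bound* (Theorem 1). Each direction costs the smaller of $\sqrt T$ and $L/\lambda_i^2$, and the algorithm finds the cheaper option on its own. This can beat the better of the two earlier bounds by a factor of $d$, and it can be polylogarithmic in $T$ even when $\lambda_0=0$. The bound is on actual utility, and its leading term is at most $\tilde O(d\sqrt T)$ with no smoothness at all. It requires some room to vary the contract. Without that room, the same algorithm still attains Zuo's guarantee.

We then prove *matching lower bounds* (Theorem 2). They hold spectrum by spectrum and also cover the start-up cost. With only one signal, regret $\Omega(d\sqrt T)$ is unavoidable even for diverse agents.

### 1.2 Related Work

**Learning Contracts.** The closest work is Zuo (2024). The model, the identity $\beta^*=\theta^*/k$, and the use of the contract or of a second signal as an instrument all come from there. Roth et al. (2016) optimize against homogeneous costs from revealed preferences. For unstructured contract problems the optimal regret is much larger (Zhu et al., 2022; Ai et al., 2026).

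**Instrumental Regression.** Harris et al. (2022) use deployed decision rules as instruments. Chen et al. (2024) solve instrumental moment equations by stochastic approximation, as our estimator does.

**Bandit Problems.** Sampling from a Gaussian whose precision accumulates Hessian estimates is an idea we take from Lattimore and György (2023). Our control of the accumulated estimate parallels Suggala et al. (2024), and we use the log-determinant potential familiar from Abbasi-Yadkori et al. (2011). Abeille et al. (2025) write regret as a Bregman divergence and obtain $\tilde O(d\sqrt T)$ for randomized exploration on smooth, strongly convex action sets. General action sets are treated in the preprint arXiv:2612.40460. In those problems the learner knows the action set and sees the action taken. Our principal has neither piece of information.

**Pricing and Control.** Chai et al. (2024) tune local price perturbations in a linear demand model. Liu (2026) studies the boundary between logarithmic and square-root regret in adaptive control. Bounding Fisher information by regret and then applying the van Trees inequality follows Keskin and Zeevi (2014) and Ziemann and Sandberg (2022).

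## 2 THE MULTITASKING PROBLEM WITH HETEROGENEOUS AGENTS

A principal meets one agent in each of $T$ rounds. She offers a linear contract from a known compact set $\mathcal B\subset\mathbb R_+^d$. The value $\theta^*$ of the tasks is unknown. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\xi\sim N(0,I_d)$, and $1/0=\infty$.

**Agent's Response.** Facing the contract $\beta$, an agent with cost $c$ exerts the hidden effort $a(\beta;c)=\arg\max_{a\ge0}\{\langle\beta,a\rangle-c(a)\}$.

**Assumption 1.** The costs $c_t$ are i.i.d. Each is continuous, nonnegative, strictly convex and homogeneous of a known degree $k>1$. The contract $\beta^*=\theta^*/k$ lies in $\mathcal B$. On $\mathcal B$ we have $\|\beta\|\le1$ and $\|a(\beta;c)\|\le1$.

**Interaction.** After posting $\beta_t$, the principal sees two signals $x_t,\tilde x_t$ and her benefit $y_t$.

**Assumption 2.** Given the past, the contract and the agent, the errors $x_t-a_t$, $\tilde x_t-a_t$ and $y_t-\langle\theta^*,a_t\rangle$ are centered and $\sigma_0$-subgaussian, and $\tilde x_t$ is independent of $(x_t,y_t)$. Their conditional law depends only on $(\beta_t,a_t)$.

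The unit bounds are a choice of scale. Constants $C$ depend only on $k$ and $\sigma_0$ and may change from line to line.

**Principal's Utility.** Let $u_c(\beta)=\langle\theta^*-\beta,a(\beta;c)\rangle$. The regret is
$$\mathrm{Reg}=\sum_{t\le T}\big(u_{c_t}(\beta^*)-u_{c_t}(\beta_t)\big).$$

**Diversity and Responsiveness.** Let $\bar a(\beta)=\mathbb E\,a(\beta;c)$ and $\Lambda(\beta)=\mathbb E[a(\beta;c)a(\beta;c)^\top]$. Write $\lambda_1(\beta)\ge\dots\ge\lambda_d(\beta)$ for the eigenvalues of $\Lambda(\beta)$, and set
$$\lambda_i=\lambda_i(\beta^*)\quad(1\le i\le d),\qquad\lambda_0=\inf_{\beta\in\mathcal B}\lambda_d(\beta).$$
The responsiveness $\mu\in[0,1]$ and the smoothness $L\in[1,\infty]$ are any numbers such that, for all $\beta,\beta'\in\mathcal B$,
$$\langle\bar a(\beta)-\bar a(\beta'),\beta-\beta'\rangle\ge\max\big\{\mu\|\beta-\beta'\|^2,\ L^{-1}\mathbb E\|a(\beta;c)-a(\beta';c)\|^2\big\}.\tag{1}$$
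The values $\mu=0$ and $L=\infty$ are always valid. Strongly convex costs give a finite $L$. Lipschitz marginal costs with interior responses give $\mu>0$. The principal knows none of $\lambda_0,\lambda_i,\mu,L$.

**Condition 1** (Room to experiment). For a known $r\in(0,1]$ and $\rho=r/\sqrt d$, we have $\beta^*+[-2\rho,2\rho]^d\subset\mathcal B$.

For $\mathcal B=[0,d^{-1/2}]^d$, this says that each optimal rate is at least a fraction $2r$ away from the ends of its range.

## 3 THE UTILITY LOSS OF A RANDOMIZED CONTRACT

For the analysis only, we extend the model to all $\beta\in\mathbb R^d$ by capping effort at $\|a\|\le1$ and making observations noiseless outside $\mathcal B$. Nothing changes on $\mathcal B$. The agent's surplus
$$f_c(\beta)=\max_{a\ge0,\ \|a\|\le1}\{\langle\beta,a\rangle-c(a)\}$$
is convex. It is differentiable with gradient $a(\beta;c)$, because the maximizer is unique. The first lemma is a quantitative form of Zuo's uniformity theorem.

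**Lemma 1.** For $\beta\in\mathcal B$,
$$u_c(\beta^*)-u_c(\beta)=k\big[f_c(\beta^*)-f_c(\beta)-\langle\nabla f_c(\beta),\beta^*-\beta\rangle\big]\in[0,4k].$$

*Proof.* Let $a=a(\beta;c)$. The map $s\mapsto s\langle\beta,a\rangle-s^kc(a)$ peaks at $s=1$, so $\langle\beta,a\rangle=kc(a)$. Hence
$$u_c(\beta)=k\big(\langle\beta^*,a\rangle-c(a)\big)=k\big(f_c(\beta)+\langle a,\beta^*-\beta\rangle\big).$$
The range follows because $f_c$ is convex and 1-Lipschitz. ∎

Let $F=\mathbb Ef_c$, and define the nonnegative convex functions
$$g(z)=F(\beta^*+z)-F(\beta^*)-\langle\bar a(\beta^*),z\rangle,\qquad V(z)=g(z)+g(-z).$$
They satisfy $V(z)\le2\|z\|$ and $V(sz)\le sV(z)$ for $s\in[0,1]$. By Lemma 1, a feasible contract $\beta^*+z$ has expected loss $kD(z)$, where $D(z)=\langle\nabla g(z),z\rangle-g(z)\ge0$.

**Lemma 2.** Let $b=\beta^*+\Delta$ and $w\sim N(0,A^{-1})$. Put $H=\mathbb E[Aw\,\bar a(b+w)^\top]$ and $\tau=\operatorname{tr}(HA^{-1})$. Then $H$ is symmetric, $0\preceq H\preceq\|A\|^{1/2}I$, and
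$$\mathbb E\,D(\Delta+w)\le V(2\Delta)+2\tau,\qquad\mathbb E\,V(w/2)\le V(\Delta)+\tau.\tag{2}$$

*Proof.* Differentiating the Gaussian density shows that $H$ is the Hessian at $b$ of the convex function $\mathbb EF(\cdot+w)$. For a unit vector $v$, we have $v^\top Hv\le\mathbb E|\langle v,Aw\rangle|\le\|A\|^{1/2}$.

Let $p=\nabla g(\Delta+w)$, so that $\mathbb E\langle p,w\rangle=\tau$. Convexity and $g\ge0$ give $g(2\Delta)\ge\langle p,\Delta-w\rangle$. Therefore
$$D(\Delta+w)\le\langle p,\Delta+w\rangle\le g(2\Delta)+2\langle p,w\rangle.$$
Convexity also gives $2g(w/2)\le g(\Delta+w)+g(-\Delta)\le V(\Delta)+\langle p,w\rangle$. Take expectations and use the symmetry of $w$. ∎

**Remark 1.** The second inequality in (2) takes the place of smoothness. It says that an estimation error shaped like a shrunken copy of the perturbation is cheap, whatever the costs are.

## 4 LEARNING THE OPTIMAL CONTRACT: AN ADAPTIVE INSTRUMENT APPROACH

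A random perturbation of the contract is an instrument with first stage $H$. The second signal is an instrument with first stage $\Lambda$. Both matrices are positive semidefinite, so the instruments can be combined without cancellation.

Let $\ell=\lceil20\log T\rceil$ and $\alpha=8\ell/\rho^2$, and let $C_1$ be a sufficiently large constant. For $N\ge\alpha$, set $n=\lceil C_1\ell^2N\rceil$ and $\eta=\sqrt N/n$.

### 4.1 Offline Setting

A *design* consists of a center $b\in\mathcal B$, a symmetric matrix $\hat\Lambda$, and positive definite matrices $A_1,\dots,A_{n+1}$ with $A_1=\alpha I+N\hat\Lambda^2$. Write $A=A_{n+1}$.

One sample from the design takes two rounds. In the first, draw $j$ uniformly from $\{1,\dots,n\}$ and $w\sim N(0,A_j^{-1})$, post $b+w$, and record $(x,y)$. In the second, post $b$ and record $(x',\tilde x',y')$. The moment function of the sample is
$$\psi(\beta)=\sqrt N\,A_jw\,\big(\langle x,\beta\rangle-y/k\big)+N\hat\Lambda\tilde x'\,\big(\langle x',\beta\rangle-y'/k\big).$$
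Let each $\hat\psi_i$ average $\psi$ over a fresh batch of $n$ samples. The estimator is $\hat\beta=\beta^{(2\ell)}$, where
$$\beta^{(0)}=b,\qquad\beta^{(i+1)}=\beta^{(i)}-A^{-1}\hat\psi_i(\beta^{(i)}).\tag{3}$$

Let $H_j$ and $\tau_j$ be the quantities of Lemma 2 for $(b,A_j)$. Put $\bar A_j=A_1+\eta\sum_{s<j}H_s$ and $\bar A=\bar A_{n+1}$. We also allow unperturbed designs, in which $w=0$ and $H_j=0$. A design is *accurate* if, for all $j$,
$$\sqrt N\|\hat\Lambda-\Lambda(b)\|\le\tfrac14\sqrt\alpha,\qquad\tfrac78\bar A_j\preceq A_j\preceq\tfrac98\bar A_j,\qquad\bar A_j\preceq9NI.\tag{4}$$

**Proposition 1.** Let $T\ge\max\{n,C\}$, and consider an accurate design with $A\succeq16\alpha I$ in the extended model. For any seminorm $\nu$ fixed before the samples are drawn, with probability at least $1-T^{-19}$,
$$\nu(\hat\beta-\beta^*)\le\tfrac1{64}\,\mathbb E\,\nu(A^{-1/2}\xi).$$

The proof is in Appendix B. We will apply it with a seminorm that depends on the unknown costs.

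### 4.2 Online Setting

Call $b$ *interior* if $b+[-\rho,\rho]^d\subset\mathcal B$. Let $b_0$ be an interior point, or any point of $\mathcal B$ if there is none. Write $\operatorname{sym}M=(M+M^\top)/2$.

> **Algorithm 1: Use Both Instruments, Explore Where Diversity Is Missing**
>
> Start with $b=b_0$. Run one epoch for each $N=\alpha,2\alpha,4\alpha,\dots$
>
> 1. Post $b$ for $n$ rounds. Let $\hat\Lambda$ be the average of $\operatorname{sym}(\tilde xx^\top)$, and set $A_1=\alpha I+N\hat\Lambda^2$.
> 2. For $j=1,\dots,n$, draw $w_j\sim N(0,A_j^{-1})$, post $b+w_j$, observe $x_j$, and set $A_{j+1}=A_j+\eta\operatorname{sym}(A_jw_jx_j^\top)$.
> 3. Sample from this design and compute $\hat\beta$ by (3).
> 4. If $A\succeq16\alpha I$, move $b$ to a nearest point of $\mathcal B$ to $\hat\beta$. Otherwise set $b=b_0$.
>
> In an epoch whose center is not interior, all perturbations are zero. If some $A_j$ is not positive definite, or a drawn contract is infeasible, abort and post $b_0$ from then on.

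**Upper Bound.** Define
$$S(T)=\sum_{i=1}^d\min\Big\{\sqrt T,\ \frac L{\lambda_i^2}\Big\},\qquad T_0=\min\Big\{\frac d{r^2\lambda_0^2},\ \frac{d^2}{r^4\mu^2}\Big\}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold and let $T\ge2$. Each of the following holds for Algorithm 1 with probability at least $1-1/T$.

(a) Under Condition 1, $\ \mathrm{Reg}\le C(\log T)^6\,\big(S(T)+T_0\big)$.

(b) Under Condition 1 with a single signal (run the algorithm with $\tilde x_t=0$), $\ \mathrm{Reg}\le C(\log T)^6\big(d\sqrt T+d^2/(r^4\mu^2)\big)$.

(c) Without Condition 1, for any input $r\in(0,1]$, $\ \sum_t\|\beta_t-\beta^*\|^2\le C(\log T)^4\,d/(r^2\lambda_0^2)$.

*Proof Sketch.* Step 2 starts with small perturbations along diverse directions, and shrinks them further wherever agents react. A log-determinant argument bounds the average of the $\tau_j$. Proposition 1, applied to a level set of $V$, shows that the next error is a shrunken copy of the perturbation. By (2), $V$ then contracts faster than the epochs grow. The full proof is in Appendix C. ∎

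Part (c) recovers Zuo's Theorem 2 without knowledge of $\lambda_0$. The examples below show what part (a) adds. In each, $L$, $\mu$ and $r$ are positive constants.

**Example 1.** Suppose $\lambda_1,\dots,\lambda_{d-1}=\Omega(1/d)$ and only $\lambda_d$ is small. The regret is $\tilde O(d^3+\min\{\sqrt T,\lambda_d^{-2}\})$. The earlier bounds give at best $d\min\{\sqrt T,\lambda_d^{-2}\}$.

**Example 2.** Suppose there are $m<d$ agent types, with linearly independent efforts at $\beta^*$. Then $\lambda_0=0$, and the regret for large $T$ is $\tilde O((d-m)\sqrt T)$. Each type removes one direction from the experiment.

**Example 3.** Take the diagonal quadratic costs considered by Zuo, so that $a_i=\kappa_i\beta_i$. Let the $\kappa_i$ be i.i.d. uniform on $[1/2,1]$ and let $\mathcal B=[0,d^{-1/2}]^d$. A feasible contract can leave a task unpaid, so $\lambda_0=0$. But $\lambda_d=\Omega(1/d)$, and the regret is $\tilde O(d^3)$.

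**Lower Bound.** The next result applies even to algorithms that are told all the parameters in its statement.

**Theorem 2.** Let $k=\sigma_0=2$ and let $d$ be even. In each case below, every algorithm has the stated expected regret on some instance satisfying Assumptions 1 and 2 and Condition 1.

(a) Let $1\le L<\infty$ and $T\ge L^2d^2$, and let $\bar\lambda_1\ge\dots\ge\bar\lambda_d\ge0$ have sum at most $2^{-15}$. The instance has smoothness $L$, $\mu=1/4$, $r=1/(200L)$, and $\lambda_i(\beta)\ge\bar\lambda_i$ on all of $\mathcal B$, and
$$\mathbb E\,\mathrm{Reg}\ge C^{-1}\sum_i\min\{\sqrt T,\ L/\bar\lambda_i^2\}.$$

(b) In the setting of (a) with a single signal, $\mathbb E\,\mathrm{Reg}\ge C^{-1}d\sqrt T$.

(c) Let $d\ge C$, $0<\mu\le1/4$ and $0\le\bar\lambda\le10^{-6}/d$. The instance has responsiveness $\mu$, $L=1$, $r=1/16$ and $\lambda_0\ge\bar\lambda$, and
$$\mathbb E\,\mathrm{Reg}\ge C^{-1}\min\{T,\ d/\bar\lambda^2,\ d^2/\mu^2,\ e^{d/C}\}.$$

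The proof is in Appendix D.

**Remark 2.** Bounded effort forces $\sum_{i\ge1}\lambda_i\le1$, so part (a) covers every spectrum up to a constant factor. Part (c) shows that, for constant $r$, the start-up cost $T_0$ has the right order until it exceeds $T$ or is exponential in $d$.

## 5 CONCLUSION

The price of learning a multitask contract is a sum over directions. In each direction the principal pays for the cheaper of two instruments, and she need not know in advance which one it is. We have not optimized the logarithmic factors or the dependence on $r$. An unknown degree $k$ and agents who are not i.i.d. remain open.

# Supplementary Materials

## A CONCENTRATION TOOLS

We use the following standard facts (Vershynin, 2018; Ledoux and Talagrand, 1991). Here $\nu$ is any seminorm.

**(F1)** By Jensen's inequality, the mean of a convex function of a centered Gaussian increases with its covariance. In particular, $\mathbb E\nu(B\xi)\le\|B\|\,\mathbb E\nu(\xi)$ and $\nu(h)\le2\|h\|\,\mathbb E\nu(\xi)$. Gaussian concentration also gives $\|\nu(\xi)\|_{L^p}\le C\sqrt p\,\mathbb E\nu(\xi)$.

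**(F2)** We have $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. A centered $X$ with $\|X\|_{\psi_1}\le K$ satisfies $\mathbb Ee^{sX}\le e^{Cs^2K^2}$ for $|s|\le1/(CK)$.

**(F3)** For adapted $Y_t\in[0,M]$, with probability at least $1-e^{-\ell}$, we have $\sum_{t\le T}Y_t\le2\sum_{t\le T}\mathbb E_{t-1}Y_t+M\ell$. This follows from $e^x\le1+2x$ on $[0,1]$ and Markov's inequality.

We also need a simple multiplier inequality. See Mendelson (2016) for sharper ones.

**Lemma 3.** Let $(Z_t,R_t)_{t\le n}$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with $d+\ell\le n\le e^\ell$. Suppose $\|R_t\|_{\psi_2}\le1$ and $\|\langle v,Z_t\rangle\|_{\psi_2}\le1$ for all unit $v$. With probability at least $1-e^{-\ell}$,
$$\nu\Big(\frac1n\sum_tR_tZ_t-\mathbb E[R_1Z_1]\Big)\le\frac{C\ell}{\sqrt n}\,\mathbb E\nu(\xi).$$

*Proof.* By symmetrization and Jensen's inequality, the $L^\ell$ norm of the left side is at most $Cn^{-1}\|\nu(\sum_t\gamma_tR_tZ_t)\|_{L^\ell}$, where the $\gamma_t$ are independent standard normals. Given the data, the sum is Gaussian with covariance at most $(M_1M_2)^2I$, where $M_1=\max_t|R_t|$ and $M_2^2=\|\sum_tZ_tZ_t^\top\|$.

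We have $\|M_1\|_{L^{2\ell}}\le C\sqrt\ell$. Since $\mathbb E\exp(\sum_t\langle v,Z_t\rangle^2)\le2^n$, a union bound over a $1/2$-net gives $\|M_2\|_{L^{2\ell}}\le C\sqrt n$. Now apply (F1), Cauchy–Schwarz and Markov's inequality. ∎

## B PROOF OF PROPOSITION 1

By Assumption 2, $\mathbb E\psi(\beta)=G(\beta-\beta^*)$, where
$$G=\eta\sum_{j\le n}H_j+N\hat\Lambda\Lambda(b)=\bar A-\alpha I+N\hat\Lambda\big(\Lambda(b)-\hat\Lambda\big).$$
By (4), $N\hat\Lambda^2\preceq\frac87A$ and $A_j\preceq\frac97A$. Hence $B=I-A^{-1/2}GA^{-1/2}$ satisfies
$$\|B\|\le\tfrac17+\tfrac1{16}+\sqrt{\tfrac87}\cdot\tfrac{\sqrt\alpha}4\cdot\tfrac1{4\sqrt\alpha}\le\tfrac12.$$
The whitened errors $h_i=A^{1/2}(\beta^{(i)}-\beta^*)$ obey
$$h_{i+1}=Bh_i-\zeta_i,\qquad\zeta_i=A^{-1/2}(\hat\psi_i-\mathbb E\psi)(\beta^{(i)}).$$

The same two matrix inequalities show that both instruments, multiplied by $A^{-1/2}$, have $\psi_2$ norm at most $C\sqrt N$ in every direction. Given earlier batches, both residuals have $\psi_2$ norm at most $C(1+\|\beta^{(i)}\|)$. This is at most $C(1+\|h_i\|/\sqrt d)$, because $A\succeq dI$. Apply Lemma 3 to the two terms of $\psi$. For large $C_1$ and any fixed seminorm $\nu'$, with probability at least $1-2e^{-\ell}$,
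$$\nu'(\zeta_i)\le2^{-9}\big(1+\|h_i\|/\sqrt d\big)\,\mathbb E\nu'(\xi).\tag{5}$$

Taking $\nu'=\|\cdot\|$ gives $\|h_{i+1}\|\le0.51\|h_i\|+2^{-9}\sqrt d$. Since $\|h_0\|\le7\sqrt T$, we get $\|h_i\|\le\sqrt d$ for $\ell\le i\le2\ell$.

Now let $\tilde\nu(h)=\nu(A^{-1/2}h)$, and write
$$h_{2\ell}=B^\ell h_\ell-\sum_{i=\ell}^{2\ell-1}B^{2\ell-1-i}\zeta_i.$$
Apply (5) with $\nu'=\tilde\nu(B^{2\ell-1-i}\,\cdot)$, and then (F1). This gives
$$\tilde\nu(h_{2\ell})\le\Big(2^{1-\ell}\sqrt d+2^{-8}\sum_{s\ge0}2^{-s}\Big)\mathbb E\tilde\nu(\xi)\le\tfrac1{64}\mathbb E\tilde\nu(\xi).$$
The total failure probability is at most $6\ell e^{-\ell}\le T^{-19}$. ∎

## C PROOF OF THEOREM 1

We may assume $T\ge C\ell^3\alpha$ for a large $C$. Otherwise the claims follow from the bounded loss per round, since $T_0\ge d/r^2$.

An epoch lasts $(2+4\ell)n\le C\ell^3N$ rounds, and we let the last epoch run to completion. There are then at most $\ell$ epochs and $3T$ rounds, and $\alpha\le N\le n\le T$ in each epoch.

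We analyze the extended model, in which infeasible draws are posted. If $A_j\succeq\alpha I/2$, then
$$\Pr(\|w\|_\infty\ge\rho)\le2de^{-2\ell}\le e^{-\ell}.\tag{6}$$
By (6) and the next lemma, the real and extended runs coincide except with probability $O(T^{-19})$.

**Lemma 4.** In each epoch, the design is accurate with probability at least $1-Ce^{-\ell}$.

*Proof.* By (F2) and a $1/4$-net, $\|\hat\Lambda-\Lambda(b)\|\le C\sqrt{(d+\ell)/n}$ with probability at least $1-e^{-\ell}$. This gives the first part of (4), and also $\|A_1\|\le3N$. An unperturbed design needs nothing more.

Otherwise, let $J$ be the first index at which the middle part of (4) fails, and let $J=n+1$ if there is none. By Lemma 2 and induction,
$$\|\bar A_j\|\le3N+\eta n\sqrt{11N}\le9N\qquad(j\le J).$$

Fix a unit vector $v$. For $s<J$, the variables $X_s=\langle v,A_sw_s\rangle\langle v,x_s\rangle-v^\top H_sv$ are martingale differences. Their conditional $\psi_1$ norms are at most $C(v^\top A_sv)^{1/2}\le C\sqrt N$. For a small constant $\gamma$, (F2) shows that
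$$\exp\Big(\pm\frac\gamma{\sqrt N}\sum_sX_s-\frac{C\gamma^2}N\sum_sv^\top A_sv\Big),$$
stopped at $J$, is a supermartingale. So with probability at least $1-2e^{-2d\ell}$,
$$|v^\top(A_J-\bar A_J)v|=\eta\Big|\sum_{s<J}X_s\Big|\le\frac{C\gamma}n\sum_{s<J}v^\top A_sv+\frac{2d\ell N}{\gamma n}\le\frac{v^\top\bar A_Jv}{16}+\frac\alpha{32}.$$

Take a union bound over a $(1/N)$-net of the sphere with at most $e^{d\ell}$ points. The right side is at most $N$, so $\|A_J-\bar A_J\|\le2N$. Passing from the net to an arbitrary unit vector therefore costs at most $6\le\alpha/32$. Since $\bar A_J\succeq\alpha I$, the middle part of (4) holds at $J$. Hence it never fails. ∎

By (4) and Weyl's inequality, the eigenvalues of $A_1$, suitably ordered, are at least
$$\max\{1,\ N\lambda_i(b)^2/2\},\qquad i=1,\dots,d.\tag{7}$$

**Lemma 5.** Consider an accurate design with interior center $b=\beta^*+\Delta$. Then $H_j\succeq\frac\mu2I$ for all $j$, and
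$$\bar\tau:=\frac1n\sum_{j\le n}\tau_j\le V(2\Delta)+C\ell^2S(T)/N.$$

*Proof.* For a unit vector $v$,
$$v^\top H_jv=\lim_{s\downarrow0}s^{-1}\mathbb E\langle v,\bar a(b+w+sv)-\bar a(b+w)\rangle.$$
The inner product is nonnegative. It is at least $\mu s$ when both points are feasible. With (6), this proves the first claim.

Next, $\|H_j\|\le2L$. To see this, let $\pi$ be the projection onto $[-\rho,\rho]^d$. By (1), the map $w\mapsto\bar a(b+\pi w)$ is $L$-Lipschitz. Gaussian integration by parts gives $\|\mathbb E[A_jw\,\bar a(b+\pi w)^\top]\|\le L$. By Cauchy–Schwarz and (6), removing $\pi$ changes this matrix by at most $2\sqrt{11N}e^{-\ell/2}\le1$.

Since $\eta\|H_j\|\le1$, we have $\eta H_j\preceq\bar A_j$. Using $x\le2\log(1+x)$ on $[0,1]$ gives
$$\eta\tau_j\le3\big(\log\det\bar A_{j+1}-\log\det\bar A_j\big).$$
Moreover, $\bar A\preceq A_1+\min\{9N,2L\sqrt N\}I$. Summing over $j$ and applying (7),
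$$\bar\tau\le\sum_i\min\Big\{\frac{3\ell}{\sqrt N},\ \frac{12L}{N\lambda_i(b)^2}\Big\}.\tag{8}$$
This finishes the proof if $L=\infty$.

For finite $L$, it remains to move the spectrum from $b$ to $\beta^*$. The operator $v\mapsto\langle v,a(\beta;\cdot)\rangle$ from $\mathbb R^d$ to $L^2$ has singular values $\sqrt{\lambda_i(\beta)}$. Mirsky's inequality says that the Euclidean distance between two ordered lists of singular values is at most the Hilbert–Schmidt distance between the operators. So the numbers $\delta_i=(\sqrt{\lambda_i(b)}-\sqrt{\lambda_i})^2$ satisfy
$$\sum_i\delta_i\le\mathbb E\|a(b;c)-a(\beta^*;c)\|^2\le L\langle\nabla g(\Delta),\Delta\rangle\le LV(2\Delta).$$

We claim that the $i$-th term of (8) is at most $\delta_i/L+C\ell^2N^{-1}\min\{\sqrt N,L/\lambda_i^2\}$. This is immediate if $\lambda_i(b)\ge\lambda_i/4$. Otherwise $\delta_i\ge\lambda_i/4>0$. The AM–GM inequality and $\lambda_i\le1$ then give
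$$\frac{3\ell}{\sqrt N}\le\frac{\lambda_i}{4L}+\frac{9\ell^2L}{N\lambda_i}\le\frac{\delta_i}L+\frac{9\ell^2L}{N\lambda_i^2},$$
which proves the claim. Summing over $i$ completes the proof. ∎

*Proof of (a).* We work on the event that Lemma 4 and each use of Proposition 1 below succeed. There are at most $d+1$ uses per epoch.

*Every center is interior.* The point $b_0$ is interior. Suppose the test in Step 4 passes. Proposition 1, applied to each coordinate, gives $\|\hat\beta-\beta^*\|_\infty\le\alpha^{-1/2}\le\rho$. By Condition 1, $\hat\beta$ is interior, and it is the next center.

*Start-up.* By (7) and Lemma 5, $\bar A\succeq\frac12\max\{N\lambda_0^2,\sqrt N\mu\}I$. So the test passes whenever
$$N\ge N_0:=\min\{40\alpha/\lambda_0^2,\ 1600\alpha^2/\mu^2\}.$$
We have $N_0\le C\ell^2T_0$. The epochs with $N<N_0$ last at most $C\ell^3N_0$ rounds in total.

*Contraction.* Consider an epoch with $N\ge N_0$, center $\beta^*+\Delta$ and next center $\beta^*+\Delta'$. By Lemma 5,
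$$s:=\tfrac32V(2\Delta)+C\ell^2S(T)/N\ \ge\ V(\Delta)+\bar\tau.$$
The set $\{V\le s\}$ is a closed, symmetric, convex neighborhood of the origin. Its gauge $\nu$ is a seminorm, and $\nu\le1+V/s$ by convexity.

Pick $j$ with $\tau_j\le\bar\tau$. The second inequality in (2) gives $\mathbb E\nu(A_j^{-1/2}\xi)\le4$. Since $A^{-1}\preceq\frac97A_j^{-1}$, (F1) gives $\mathbb E\nu(A^{-1/2}\xi)\le8$. Proposition 1 now yields $\nu(\Delta')\le1/8$. Hence $V(2\Delta')\le V(8\Delta')/4\le s/4$.

Define the potential $W=NV(2\Delta)$. Its value in the next epoch is
$$W'=2NV(2\Delta')\le\tfrac34W+C\ell^2S(T).$$
In the first epoch with $N\ge N_0$, we have $W\le16N_0$. So from then on, $W\le C\ell^2(T_0+S(T))$.

*Summation.* By (2) and Lemma 5, the conditional expected losses in such an epoch sum to at most
$$C\ell^3N\big(V(2\Delta)+\bar\tau\big)\le C\ell^5\big(T_0+S(T)\big).$$
Sum over the epochs, add the start-up rounds, and apply (F3), counting infeasible rounds as zero loss. All failure probabilities together are below $1/T$. ∎

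*Proof of (b).* Here $\hat\Lambda=0$ and the second term of $\psi$ vanishes. The whole argument applies with $\Lambda(\cdot)$ replaced by $0$ and with $L=\infty$. ∎

*Proof of (c).* Whether or not the center is interior, (4) and (7) give $A_j\succeq\frac7{16}N\lambda_0^2I$. So the test passes once $N\ge40\alpha/\lambda_0^2$. The epochs up to and including the first such one last at most $C\ell^3\alpha/\lambda_0^2$ rounds.

Apply Proposition 1 with the Euclidean norm, and note that moving to a nearest point of $\mathcal B$ at most doubles the error. In every later epoch, both $\|b-\beta^*\|^2$ and $\mathbb E\|w\|^2$ are then at most $Cd/(N\lambda_0^2)$. Sum over the epochs and apply (F3). ∎

## D PROOF OF THEOREM 2

In every construction, $y$ takes the values $\pm2$, has mean $2\langle\beta^*,a\rangle\in[-1,1]$, and is independent of the signals given $a$.

### D.1 Parts (a) and (b)

**Contracts.** Group the tasks into $d/2$ pairs. Describe each pair by the sum and the difference of its two coordinates, each divided by $\sqrt2$. In these coordinates, block $j$ of a contract is $(p_j,q_j)$. Put
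$$\epsilon_j=\bar\lambda_{d+1-j},\qquad m_j^2=2^{11}\bar\lambda_j+\frac1{4d},\qquad s_j^2=\frac{2\epsilon_j}{m_j^2}\le2^{-10},\qquad\delta^2=\frac{2^{-12}}{L\sqrt T}.$$
Let $\mathcal B$ be given by $m_j\le p_j\le2m_j$ and $|q_j|\le1/(32L\sqrt d)$. Then $|q_j|\le p_j/(16L)$, and $\mathcal B$ lies in the nonnegative part of the unit ball.

Block $j$ of $\beta^*$ is $(p_j^*,\vartheta_j)$, with $p_j^*=3m_j/2$. The $\vartheta_j$ are independent, with prior density $\delta^{-1}\cos^2(\pi\vartheta/2\delta)$ on $[-\delta,\delta]$. Since $\delta\le1/(64L\sqrt d)$, Condition 1 holds with $r=1/(200L)$.

**Agents.** We drop the block index. The cost is $\frac12a^\top Q^{-1}a$, where $Q$ has independent diagonal blocks
$$\begin{pmatrix}(2+\omega)/8&s\omega'\\ s\omega'&L/2\end{pmatrix}.$$
Here $\omega$ and $\omega'$ are uniform signs with correlation $\chi$. We take $\chi=0$ in (a) and $\chi=-8s\vartheta/p^*$ in (b). In both cases $|\chi|\le1/100$.

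We have $0\prec Q\preceq LI$ and $\mathbb EQ\succeq I/4$. In task coordinates each block has negative off-diagonal entries, so its inverse has positive entries and the cost is increasing.

Each block $(a',a'')$ of $Q\beta$ satisfies $|a''|\le p/16\le a'$ and $|a'|+|a''|\le p/2$. Thus $Q\beta$ is a nonnegative effort of norm at most $1/2$, and it is the best response. So (1) holds with smoothness $L$ and $\mu=1/4$. By Lemma 1,
$$\mathbb E\,\mathrm{Reg}\ge\tfrac12\sum_jR_j,\qquad R_j=L\sum_t\mathbb E(q_{t,j}-\vartheta_j)^2.$$

Within a block, $a-\bar a=\omega h+\omega'h'$, with $h=(p/8,0)$ and $h'=s(q,p)$. The covariance of the block is
$$\Gamma=hh^\top+h'h'^\top+\chi(hh'^\top+h'h^\top)\succeq0.99\,(hh^\top+h'h'^\top).$$
The matrix with columns $h,h'$ equals $\begin{pmatrix}1&q/p\\0&1\end{pmatrix}\operatorname{diag}(p/8,sp)$. The first factor has singular values at least $15/16$. So the two eigenvalues of $\Gamma$ are at least $p^2/128\ge\bar\lambda_j$ and $s^2p^2/2\ge\epsilon_j$, respectively. This gives $\lambda_i(\beta)\ge\bar\lambda_i$ on $\mathcal B$.

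**Signals.** Given $a$, the blocks of $x$ are independent. Block $j$ takes the value $x_j\in\{\pm1\}^2$ with probability $\frac14(1+\langle x_j,a_j\rangle)$. In (a), $\tilde x$ is a conditionally independent copy. Assumption 2 holds by Hoeffding's lemma.

**Information.** Let $X$ denote the signals of one round. Given the contract, the law of $X$ does not depend on $\vartheta$. In (a) this is because the population does not depend on $\vartheta$. In (b) it is because the law of $x$ depends only on $\bar a$.

Let $M=2\langle\beta^*,\mathbb E[a\mid X]\rangle$. The Fisher information of the round about $\vartheta_j$ is then $\mathbb E[(\partial_jM)^2/(4-M^2)]\le\mathbb E(\partial_jM)^2$.

In (a), $\partial_jM=Lq+2sp\,\mathbb E[\omega'\mid X]$. Flipping $\omega'$ changes the likelihood of each signal by a factor within $1\pm8sp$. Hence $|\mathbb E[\omega'\mid X]|\le Csp$, and $|\partial_jM|\le L|q|+C\epsilon_j$.

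In (b), Bayes' rule gives $\mathbb E[a_j\mid x]=\bar a_j+\Gamma x_j/(1+\langle x_j,\bar a_j\rangle)$, with denominator at least $1/2$. The choice of $\chi$ cancels the leading dependence on $\vartheta$:
$$\Gamma\begin{pmatrix}p^*\\ \vartheta\end{pmatrix}=\Big(\frac{pp^*}8-8s^2\vartheta\Big(q+\frac{p\vartheta}{p^*}\Big)\Big)h+sqp^*\,h'.$$
Differentiating gives $|\partial_jM|\le C(L|q|+\delta)$.

Set $\epsilon'_j=\epsilon_j$ in (a) and $\epsilon'_j=0$ in (b). Fisher information adds over rounds, and $q^2\le2(q-\vartheta)^2+2\delta^2$. So the prior mean of the total information about $\vartheta_j$ is
$$\mathcal I_j\le C\big(LR_j+L\sqrt T+T\epsilon_j'^2\big).$$

For our prior, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of any estimator below by $1/(\pi^2/\delta^2+\mathcal I)$, where $\mathcal I$ is the mean Fisher information. Apply it to each $q_{t,j}$, conditionally on the other coordinates of $\vartheta$ and on the algorithm's randomness. The conditional model has finitely many outcomes with smooth positive probabilities, so the inequality applies. Averaging with Jensen's inequality gives
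$$R_j\ge\frac{T}{C\big(\sqrt T+R_j+T\epsilon_j'^2/L\big)}.$$
Therefore $R_j\ge C^{-1}\min\{\sqrt T,L/\epsilon_j'^2\}$.

Summing over $j$ proves (b) on average over the prior, and hence for some instance. It also proves (a), because the $d/2$ smallest eigenvalues contribute at least half of the stated sum. ∎

### D.2 Part (c)

**Instance.** Let $o=\mathbf 1/\sqrt d$ and $\mathcal B=[\frac1{2\sqrt d},\frac1{\sqrt d}]^d$. Let $\vartheta_1,\dots,\vartheta_{d/2}$ be independent standard normals conditioned on $[-1,1]$. Put
$$v=d^{-1/2}(\vartheta_1,-\vartheta_1,\vartheta_2,-\vartheta_2,\dots),\qquad\beta^*=\tfrac34o+\tfrac18v.$$
Then $v\perp o$, and Condition 1 holds with $r=1/16$.

An agent's type $h$ has independent uniform coordinates $\pm s$, where $s=16\sqrt{\bar\lambda}\le1/(20\sqrt d)$. His cost is the convex conjugate of
$$f_h(\beta)=\tfrac\mu2\|\beta\|^2+\tfrac18\langle o+h,\beta\rangle^2+\tfrac1{32}\langle v-o/60,\beta\rangle_+^2.$$
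This function is positively 2-homogeneous and $\mu$-strongly convex, with a 1-Lipschitz gradient. On $\mathcal B$ the gradient is nonnegative and has norm at most $0.6$, so it is the best response. Thus (1) holds with $L=1$. Assumption 1, which does not require monotone costs, holds as well. The two signals are independent $N(a,I)$ vectors.

The part of the response that is odd in $h$ is $\frac14(\langle o,\beta\rangle I+o\beta^\top)h$, and it is uncorrelated with the even part. The matrix in parentheses has an inverse of norm at most $4$. Hence $\lambda_0\ge s^2/256=\bar\lambda$.

**A hidden region.** Call round $t$ a *hit* if $\langle v,\beta_t\rangle>1/120$. In any other round, the last term of $f_h$ and its gradient vanish at $\beta_t$. If also $\|v\|^2\ge1/5$, then $\langle v-o/60,\beta^*\rangle\ge1/80$, and Lemma 1 shows that the round loses at least $1/C$. Since $\mathbb E\vartheta_j^2>0.29$, we have $\|v\|^2\ge1/5$ with probability at least $3/4$ for large $d$.

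It therefore suffices to show that a hit within $T'$ rounds has probability at most $1/4$, for some $T'$ of the claimed order. To bound this probability we may delete the last term of $f_h$, because the two runs agree until the first hit.

**Information.** In the modified run, the signals $X$ of a round are independent of $\vartheta$ given the contract. Let $m=\mathbb E[a\mid X,\beta]$. The likelihood of $y$ is affine in $\langle v,m\rangle$. So the posterior of $\vartheta$ is always a standard normal density times a log-concave function. By the Brascamp–Lieb inequality, such a law has covariance at most $I$.

Bounding relative entropy by $\chi^2$, the mutual information gained in one round is at most
$$C\,\mathbb E\operatorname{Var}\big(\langle v,m\rangle\mid\text{past},X\big)\le\frac Cd\,\mathbb E\big\|m-\tfrac14\langle o,\beta\rangle o\big\|^2.$$
Here $\bar a-\frac14\langle o,\beta\rangle o=(\mu+s^2/4)\beta$. The vector $a-\bar a$ is $Cs$-subgaussian. So the Donsker–Varadhan formula and the Gaussian channel bound give, for each contract,
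$$\mathbb E\|m-\bar a\|^2\le Cs^2\,I(a;X)\le Cs^2\,\mathbb E\|a-\bar a\|^2\le Cds^4.$$
After $T'$ rounds, the mutual information between $\vartheta$ and the history is thus $\mathcal J\le CT'(\mu^2/d+\bar\lambda^2)$.

If $\vartheta$ were independent of the history, Hoeffding's inequality would bound the probability of a hit by $T'e^{-d/C_2}$, for a universal $C_2$. By data processing for relative entropy,
$$\Pr(\text{hit within }T'\text{ rounds})\le\frac{\mathcal J+\log2}{d/C_2-\log T'}.$$
This is at most $1/4$ for $T'=\big\lceil C^{-1}\min\{T,\ d/\bar\lambda^2,\ d^2/\mu^2,\ e^{d/C}\}\big\rceil$, provided $C$ and $d$ are large. ∎
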